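# An Order-Optimal Finiteness Principle for Adversarial Safety of Sampled-Data Integrator Agents under Concave Matrix Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes, up to a factor in control authority, the states from which a team can maintain a matrix inequality against adversarial agents. The normal agents are chains of integrators of possibly different orders, at most $r$, with symmetric convex input sets and total state dimension $n$. The safe set function is matrix concave in their positions and does not depend on the derivatives of those positions. The adversaries have known but arbitrary dynamics. We show that $4n+1$ steps of a set recursion suffice. Every state that can be kept safe survives these steps. Conversely, from every surviving state and for every sampling period $\Delta$, a zero-order-hold controller with $c_rn$ times the original authority maintains safety for all time, up to a position error $O(\Delta^{r_i})$ for an agent of order $r_i$. The constant $c_r$ depends only on $r$. For fixed $r$, both linear bounds have optimal order over this class of systems.

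## I. Introduction

Control Barrier Functions (CBFs) enforce safety by keeping a subset of the state space forward invariant [1]. Matrix CBFs (MCBFs) extend the method to sets of the form $\{H\succeq0\}$, where $H$ takes symmetric matrix values [2]. Usevitch [3] gave MCBF conditions for sampled-data multi-agent systems with adversarial agents and high relative degree. Other recent work studies the feasibility of high-order MCBFs [4] and the completeness of optimal decay MCBFs [5].

Two questions remain after [3]. First, that paper models an adversary by the input minimizing its contribution to $\dot H$. The Loewner order is only partial, so such an input need not exist: the family $\operatorname{diag}(w,-w)$, $|w|\le1$, has no least element. It is therefore unclear which attacks a design must be tested against. Second, the theorems of [3] assume that the barrier inequality is feasible throughout a domain containing the safe set, and that normal and adversarial inputs enter at the same order. With bounded inputs and high relative degree, the central difficulty is to identify the states from which feasibility can be maintained.

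These states can be approached by classical fixed-point recursions [6] or by Chentsov's programmed iterations [7], but such recursions need not terminate. Input-constrained CBFs [8] use a finite recursion whose validity must be checked afterwards.

Bounded recursions are known in Whitney extension theory. Fefferman, Israel and Luli [9] proved that a convex set-valued map on Euclidean space has a smooth selection if its restrictions to all sets of bounded cardinality have selections of bounded norm. The norm grows by an unspecified dimensional factor. Their selection uses all the constraints at once, so it does not provide a controller against an adaptive adversary. Fefferman and Shvartsman [10] treated metric spaces, including branching trees, but only for Lipschitz selections, which correspond to relative degree one.

This paper proves a finiteness principle that is causal, allows high and unequal relative degrees, and has constants of optimal order in the dimension. To the best of our knowledge it is the first with these properties. The form of the recursion, the use of Helly's theorem, and the idea of induction on thick directions come from [9], [10]. The patching argument goes back to Whitney [11]. The new ingredients are a notion of frame that moves forward in time with no dimensional loss, and a causal rule for choosing time scales. Together they make the cost of each dimension additive.

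For integrator agents with symmetric convex input sets and a concave constraint on their positions, the contributions are as follows:

- We prove that $4n+1$ refinement steps characterize safety up to a factor $c_rn$ in authority and a position error $O(\Delta^{r_i})$ (Theorem 1). These bounds do not depend on the horizon, the matrix size, or the number and dynamics of the adversaries.
- We replace the worst-case adversarial input by attack trees of bounded size (Corollary 2). For constraints with constant linear coefficients in the positions, we also give bounds independent of the team size (Corollary 3).
- We prove that neither the number of steps nor the authority factor can be sublinear in $n$ over this class (Theorem 2).

The results are structural. The constant $c_r$ is not optimized, and we do not claim that the recursion can be evaluated in polynomial time.

## II. Notation and Problem Formulation

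The space of real symmetric $p\times p$ matrices is $\mathbb S^p$, and $\succeq$ is the Loewner order. Sums of sets are Minkowski sums.

### A. Problem Formulation

Normal agent $i$ has position $q^i\in\mathbb R^{m_i}$ and dynamics
$$
(q^i)^{(r_i)}=u^i,\qquad 1\le r_i\le r. \tag{1}
$$
Its input set $\mathcal U^i$ is compact, convex and symmetric about the origin, with nonempty interior. Let $|\cdot|_i$ be the norm with unit ball $\mathcal U^i$, and let $|u|=\max_i|u^i|_i$.

The state $z\in\mathbb R^n$ of the normal agents has blocks $z^{i,j}=(q^i)^{(j)}$ for $0\le j<r_i$. Thus $n=\sum_i m_ir_i$. The stacked position is $q=\Pi z$.

The adversarial agents have a joint state $y\in Y$ and a known family of admissible trajectories $y:[0,\infty)\to Y$. The family is closed under time shifts and concatenation, and at least one trajectory starts at each point. Any forward complete time-invariant control system qualifies. We write $y\xrightarrow{\tau}y'$ if some admissible trajectory goes from $y$ to $y'$ in time $\tau\ge0$.

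**Assumption 1.** The safe set function $H(q,y)\in\mathbb S^p$ depends on $z$ only through $q$. For each $y$ it is continuous in $q$ and concave in $q$ with respect to $\succeq$.

It follows that $Q(y)=\{q:H(q,y)\succeq0\}$ is closed and convex.

A controller has *authority* $C$ if its inputs satisfy $|u|\le C$. It is *causal* if its input on $[0,t]$ depends only on the initial state and the adversarial trajectory on $[0,t]$. It is a *sampled-data controller* with period $\Delta$ if its input is constant on each $[t_k,t_{k+1})$, where $t_k=k\Delta$, and is determined by the states observed at $t_0,\dots,t_k$.

Let $\mathcal V$ be the set of initial states $(z,y)$ from which some causal controller of authority $1$ keeps $H\succeq0$ for all time, against every admissible trajectory.

**Problem 1.** Find a recursion of bounded length that retains all of $\mathcal V$ and guarantees sampled-data safety from every retained state, allowing extra authority and a margin that vanishes with $\Delta$. Determine how many steps and how much authority are required.

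### B. Preliminaries

Let $\Phi_\tau$ be the flow of (1) with $u=0$. For a time scale $T>0$, define
$$
\|z\|_T=\max_{i,j}T^{\,j-r_i}|z^{i,j}|_i,\qquad B_T=\{z:\|z\|_T\le1\},
$$
and put $B_0=\{0\}$. Distance in this norm is written $\operatorname{dist}_T$. For $0<h\le T$ and real $\tau$,
$$
\frac Th\|z\|_T\le\|z\|_h\le\Big(\frac Th\Big)^r\|z\|_T,\qquad
\|\Phi_\tau z\|_T\le e^{|\tau|/T}\|z\|_T. \tag{2}
$$
By Taylor's formula, every solution of (1) with $|u|\le1$ satisfies
$$
z(t+\tau)-\Phi_\tau z(t)\in B_\tau\qquad(\tau\ge0). \tag{3}
$$

We use two classical results.

**Proposition 1** (Krein–Krasnosel'skii–Milman [12, Lemma IV.2.3]). Let $V,W$ be finite-dimensional subspaces of a normed space with $\dim W>\dim V$. Then some $v\in W$ satisfies $\|v\|=\operatorname{dist}(v,V)=1$.

**Proposition 2** (Helly [13, Sec. 21]). A family of compact convex subsets of $\mathbb R^n$ has a common point if every subfamily of at most $n+1$ sets has one.

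## III. Main Results

Subsection III-A defines the recursion. Subsections III-B and III-C construct nearly safe trajectories on bounded intervals. Subsection III-D proves the safety theorem and its corollaries, and Subsection III-E proves the lower bounds.

### A. Refinements of the Safe Set

**Definition 1.** The *refinements* of the safe set are
$$
\Gamma_0(y)=\{z:\Pi z\in Q(y)\},
$$
$$
\Gamma_{l+1}(y)=\big\{z:\ (\Phi_\tau z+B_\tau)\cap\Gamma_l(y')\ne\emptyset\ \text{ whenever } y\xrightarrow{\tau}y'\big\}.
$$

These sets describe a game that favors the normal agents. The adversaries make only $l$ maneuvers and announce each one before executing it. The constraint is checked only between maneuvers and at the end. The sets do not depend on $\Delta$.

**Lemma 1.** Each $\Gamma_l(y)$ is closed and convex, and $\Gamma_{l+1}(y)\subseteq\Gamma_l(y)$. If $(z,y)\in\mathcal V$, then $z\in\Gamma_l(y)$ for every $l$.

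*Proof.* The set $\Gamma_{l+1}(y)$ is the intersection of the sets $\Phi_{-\tau}(\Gamma_l(y')+B_\tau)$, which are closed and convex by induction. Taking $\tau=0$ gives the inclusion.

Let $(z,y)\in\mathcal V$, so that $z\in\Gamma_0(y)$. If $y\xrightarrow{\tau}y'$, run a safe controller during this maneuver. By closure under concatenation, the resulting state $(z',y')$ belongs to $\mathcal V$. By (3), $z'\in\Phi_\tau z+B_\tau$. The last claim follows by induction on $l$. ∎

In the next two subsections, fix an adversarial trajectory and write $X_l(t)=\Gamma_l(y(t))$. These sets are convex and nested in $l$, and
$$
z\in X_{l+1}(s),\ t\ge s\quad\Longrightarrow\quad(\Phi_{t-s}z+B_{t-s})\cap X_l(t)\ne\emptyset. \tag{4}
$$
Whenever a construction involves a choice, the choice is made by a fixed rule from the data observed so far.

### B. Frames

A frame records directions in which a convex set leaves room to move.

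**Definition 2.** A *$d$-frame* in a convex set $X$ is a map on $[-1,1]^d$ of the form
$$
f(\theta)=\lambda_0x_0+\sum_{j=1}^d\lambda_jx_j(\theta_j).
$$
Here the weights $\lambda_j\ge0$ sum to one, $x_0\in X$, and each $x_j:[-1,1]\to X$ is affine. Write $f(\theta)=z+E\theta$. The point $z$ is the *center*, and the *thickness* at scale $T$ is
$$
\operatorname{th}_T(f)=\inf_{|\theta|_\infty=1}\|E\theta\|_T.
$$

A $0$-frame is a point and has infinite thickness. Every frame takes its values in $X$. Since a frame is an average of segments, its error under transport is an average of errors and does not grow with $d$.

**Lemma 2** (Transport). Let $f$ be a $d$-frame in $X_{l+1}(s)$ with center $z$, and let $\tau\ge0$. There is a $d$-frame $f'$ in $X_l(s+\tau)$, with center $z'\in\Phi_\tau z+B_\tau$, such that whenever $\tau\le\lambda T$ and $\lambda\ge1$,
$$
\|z'-\Phi_\tau z\|_T\le\lambda^r,\qquad
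\operatorname{th}_T(f')\ge e^{-\lambda}\operatorname{th}_T(f)-\lambda^r.
$$

*Proof.* Apply (4) to $x_0$ and to the endpoints $x_j(\pm1)$. Interpolate affinely and keep the weights. By convexity of $B_\tau$, the resulting frame $f'(\theta)=z'+E'\theta$ satisfies $f'(\theta)-\Phi_\tau f(\theta)\in B_\tau$ on the whole cube.

Taking $\theta=0$ gives the claims about the center. Half the difference of the relations at $\theta$ and $-\theta$ gives $(E'-\Phi_\tau E)\theta\in B_\tau$. The thickness bound follows from (2). ∎

We call $f'$ the *transport* of $f$ to time $s+\tau$. It is chosen using only $f$, $\tau$ and $y(s+\tau)$.

**Lemma 3** (Adding a direction). Let $0<h\le T$ and $\alpha>0$. Let $f(\theta)=z+E\theta$ be a $d$-frame in $X$. Suppose that one of the following holds.

(a) Some $w\in X$ satisfies $\operatorname{dist}_h(w-z,\operatorname{im}E)\ge\alpha$ and $\operatorname{th}_T(f)\ge\|w-z\|_T+\alpha$.

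(b) Some $(d+1)$-frame $G$ in $X$, with center $z_G$, satisfies $\operatorname{th}_h(G)\ge\alpha$ and $\operatorname{th}_T(f)\ge\|z_G-z\|_T+2\alpha$.

Then $X$ contains a $(d+1)$-frame $f^+$, with center $z^+$, such that
$$
\operatorname{th}_h(f^+)\ge\alpha/8,\qquad\|z^+-z\|_h\le\alpha/8.
$$

*Proof.* Assume (a). Move $w$ toward $z$ until the distance equals $\alpha$. Then
$$
w-z=E\bar\theta+v,\qquad\|v\|_h=\operatorname{dist}_h(v,\operatorname{im}E)=\alpha
$$
for some $\bar\theta$ and $v$. Since $\|E\bar\theta\|_T\le\|w-z\|_T+\alpha$, we have $|\bar\theta|_\infty\le1$. Hence $z+v/2=(w+f(-\bar\theta))/2$ lies in $X$. It follows that
$$
f^+(\theta,\zeta)=\tfrac12f(\theta)+\tfrac12\Big(z+\frac{1+\zeta}4v\Big)
$$
is a $(d+1)$-frame in $X$ with center $z+v/8$.

Since $\operatorname{th}_h(f)\ge\alpha$, its linear part satisfies
$$
\big\|\tfrac12E\theta+\tfrac18\zeta v\big\|_h\ge
\max\big\{\tfrac\alpha8|\zeta|,\ \tfrac\alpha2|\theta|_\infty-\tfrac\alpha8|\zeta|\big\}.
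$$
This is at least $\alpha/8$ when $\max\{|\theta|_\infty,|\zeta|\}=1$.

Assume (b). The linear part of $G$ has rank $d+1$. By Proposition 1, its image contains a vector $v$ with $\|v\|_h=\operatorname{dist}_h(v,\operatorname{im}E)=\alpha$. Both points $z_G\pm v$ lie in $X$ because $\operatorname{th}_h(G)\ge\alpha$. By the triangle inequality, at least one of them satisfies (a). ∎

### C. Causal Local Plans

Let $\mu\ge4$ be a power of two, to be fixed in Lemma 5. We consider curves $q$ for which each $(q^i)^{(r_i-1)}$ is Lipschitz. The corresponding state is written $Jq(t)$, and the *input* of $q$ is the vector of derivatives $(q^i)^{(r_i)}$.

**Definition 3.** Let $s$ be a sampling time and $T\in\{2\Delta,4\Delta,8\Delta,\dots\}$. A *plan* on $[s,s+T]$, with center $z$, deviation $K$ and input bound $M$, is a curve $q$ with the following properties.

- **(P1)** For every $t_k\ge s$, the curve up to time $t_{k+1}$ is determined by the samples of $y$ up to time $t_k$.
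- **(P2)** $q(t)\in Q(y(t))+\Pi B_{2\mu\Delta}$ for all $t$.
- **(P3)** $\|Jq(t)-\Phi_{t-s}z\|_T\le K$ for all $t$.
- **(P4)** The input has norm at most $M$ almost everywhere.

The input of a plan need not be piecewise constant. The next lemma joins plans. It is essential that the bound $M$ appears with coefficient one.

**Lemma 4** (Patching). There is a constant $\gamma$, depending only on $r$, with the following property. Let $q_0,q_1,\dots$ be finitely or infinitely many plans on intervals $[s_\nu,s_\nu+T_\nu]$, with centers $z_\nu$, deviation $K$ and input bound $M$. Suppose that $T_\nu$ is known at time $s_\nu$ and that
$$
s_{\nu+1}=s_\nu+\tfrac12T_\nu,\qquad
\frac{T_{\nu+1}}{T_\nu}\in\{\tfrac12,1,2\},\qquad
\|z_{\nu+1}-\Phi_{T_\nu/2}z_\nu\|_{T_\nu}\le b.
$$
Then there is a curve $q$ on $\bigcup_\nu[s_\nu,s_{\nu+1}]$ that satisfies (P1) and (P2), has input bound $M+\gamma(K+b)$, and obeys
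$$
\|Jq(t)-\Phi_{t-s_\nu}z_\nu\|_{T_\nu}\le\gamma(K+b)\quad\text{on }[s_\nu,s_{\nu+1}]. \tag{5}
$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Put $q=q_0$ on $[s_0,s_1]$. For $\nu\ge1$, let $\rho=\min\{T_{\nu-1},T_\nu\}/2$ and set
$$
q=q_\nu+\chi\Big(\frac{t-s_\nu}\rho\Big)(q_{\nu-1}-q_\nu)\quad\text{on }[s_\nu,s_\nu+\rho].
$$
Both plans are defined on this interval. Put $q=q_\nu$ on the rest of $[s_\nu,s_{\nu+1}]$. The state $Jq$ is continuous and (P1) holds. Property (P2) holds because its right-hand side is convex.

On the transition interval, (P3) and (2) give
$$
\|Jq_{\nu-1}-Jq_\nu\|_{T_\nu}\le(2^r+1)K+2^re\,b.
$$
Since $\rho\ge T_\nu/4$, the $j$th derivative of the cutoff is at most a constant times $T_\nu^{-j}$. Leibniz's rule gives (5).

In the derivative of order $r_i$, the terms in which the cutoff is not differentiated form a convex combination of the two inputs. Every other term involves a derivative of $q^i_{\nu-1}-q^i_\nu$ of order less than $r_i$, and is at most a constant times $K+b$. ∎

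The next lemma is the core of the argument. Each transport uses up one level of refinement, so a frame cannot be transported repeatedly. We therefore compare the current frame with a fresh transport of the initial frame. If they are close, we switch to the fresh frame and recover the lost level. If they are far apart, their difference supplies a new direction, and induction applies.

**Lemma 5.** There are constants $R,\mu,K,M_1$, depending only on $r$, with the following property. Let $s,T$ be as in Definition 3, let $0\le d\le n$, and let $D$ be an integer with
$$
D\ge\min\{n-d,\ \log_2(T/\Delta)\}.
$$
Let $f$ be a $d$-frame in $X_{4D+1}(s)$, known at time $s$, with center $z$ and $\operatorname{th}_T(f)\ge R$. Then there is a plan on $[s,s+T]$ with center $z$, deviation $K$ and input bound $DM_1$.

*Proof.* Take $s=0$ and put $L=4D+1$. Define
$$
A=8e^5(5^r+48\cdot2^r).
$$
The constants $c_1,\dots,c_5$ below depend only on $r$. In particular, they do not depend on $R,\mu,K,M_1$, which are chosen in that order. We require $R\ge100$.

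There are two cases in which the curve $q(t)=\Pi\Phi_tz$, whose input and deviation are zero, is a plan.

- If $T\le2\mu\Delta$, then (P2) follows from $z\in X_1(0)$ and (4).
- If $d=n$, consider the transport of $f$ to any time $t\le T$. It lies in $X_0(t)$ and has invertible linear part and $T$-thickness at least $R/e-1\ge1$. Its image therefore contains the $\|\cdot\|_T$-ball of radius one about its center. This ball contains $\Phi_tz$, so (P2) holds.

These cases include $D=0$. We now assume $T>2\mu\Delta$ and $d<n$, so that $D\ge1$, and argue by induction on $D$.

*Step 1: Epochs.* We construct intervals $[s_j,s_{j+1}]$ of length $h_j$, called epochs, for as long as $s_j<T$. We also store a $d$-frame $F_j$ in $X_{L-1}(\sigma_j)$, where $\sigma_j\le s_j$. Initially
$$
s_0=\sigma_0=0,\qquad h_0=\mu\Delta,\qquad F_0=f.
$$

At time $s_j$, form two frames:

- the transport $\varphi_j(\theta)=z_j+E_j\theta$ of $f$ from time $0$, which lies in $X_{L-1}(s_j)$;
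- the transport $g_j$ of $F_j$ from time $\sigma_j$, which lies in $X_{L-2}(s_j)$ and whose center we call $a_j$.

The epoch is *near* if $\operatorname{dist}_{h_j}(a_j-z_j,\operatorname{im}E_j)\le A$, and *far* otherwise.

In a near epoch, write $a_j=z_j+E_j\theta_j+v_j$ with $\|v_j\|_{h_j}\le A$. Step 2 shows that $|\theta_j|_\infty\le\frac12$. Set
$$
F_{j+1}(\theta)=\tfrac12\varphi_j(\theta)+\tfrac12\varphi_j(2\theta_j),\qquad
\sigma_{j+1}=s_j,\qquad h_{j+1}=\max\{h_j/2,h_0\}.
$$
Then $F_{j+1}$ is a frame in $X_{L-1}(s_j)$ with center $a_j-v_j$.

In a far epoch, set $F_{j+1}=F_j$, $\sigma_{j+1}=\sigma_j$ and $h_{j+1}=2h_j$.

Both updates preserve the inequalities
$$
s_j-\sigma_j\le2h_j,\qquad h_j\le s_j+h_0. \tag{6}
$$
In particular $h_j<2T$. Since $h_j/\Delta$ and $T/\Delta$ are powers of two, $h_j\le T$.

*Step 2: The centers stay close.* After a near epoch,
$$
a_{j+1}\in\Phi_{h_j}(a_j-v_j)+B_{h_j}.
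$$
After a far epoch, $a_j$ and $a_{j+1}$ are centers of transports of the same frame. By (6), these transports last at most $2h_j$ and $3h_j$. In both cases
$$
\|a_{j+1}-\Phi_{h_j}a_j\|_{h_j}\le c_1. \tag{7}
$$

By (2), this increment has $T$-norm at most $c_1h_j/T$. We have $a_0=z$, and the lengths of the epochs before $s_j$ sum to less than $T$. Summing the increments, and applying Lemma 2 to $\varphi_j$, gives
$$
\|a_j-\Phi_{s_j}z\|_T\le ec_1,\qquad
\|z_j-\Phi_{s_j}z\|_T\le1,\qquad
\|a_j-z_j\|_T\le c_2. \tag{8}
$$

Each stored frame is either $f$ or has half the linear part of some $\varphi_{j'}$. Lemma 2 therefore gives
$$
\operatorname{th}_T(\varphi_j)\ge\frac Re-1\ge\frac R{20},\qquad
\operatorname{th}_T(g_j)\ge\frac{R/e-1}{2e}-1\ge\frac R{20}. \tag{9}
$$

In a near epoch, $\|E_j\theta_j\|_T\le c_2+A$. Thus $|\theta_j|_\infty\le\frac12$ provided that
$$
R\ge40(c_2+A). \tag{10}
$$
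The bound (8) for epoch $j$ uses only earlier updates, so the construction is well defined by induction on $j$.

*Step 3: Every epoch longer than $h_0$ has an extra direction.* Suppose $h_j>h_0$. Some earlier epoch was far, so let $j'$ be the last far epoch before $j$. From epoch $j'+1$ to epoch $j$ the lengths start at $2h_{j'}$ and are halved each time. Hence
$$
h_j\le2h_{j'},\qquad s_j-s_{j'}\le5h_{j'}.
$$

Apply Lemma 3(a) in $X_{L-2}(s_{j'})$ to the frame $\varphi_{j'}$, with $w=a_{j'}$, $h=h_{j'}$ and $\alpha=A$. Its hypotheses follow from (8)–(10). We obtain a $(d+1)$-frame with $h_{j'}$-thickness at least $A/8$, whose center is within $A/8$ of $z_{j'}$ in the $T$-norm.

Let $G$ be the transport of this frame to time $s_j$. It lies in $X_{L-3}(s_j)$, and
$$
\operatorname{th}_{h_j}(G)\ge2^{-r}\big(e^{-5}A/8-5^r\big)=48.
$$
By (8) and Lemma 2, its center is within $c_3$ of $a_j$ in the $T$-norm.

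Now fix $R\ge100$ satisfying (10) and $R\ge20(c_3+96)$. Lemma 3(b) applies to $g_j$ and $G$, with $h=h_j$ and $\alpha=48$. It yields a $(d+1)$-frame $P_j$ in $X_{L-3}(s_j)$ with $\operatorname{th}_{h_j}(P_j)\ge6$, whose center is within $6$ of $a_j$ in the $h_j$-norm.

*Step 4: Short plans.* Fix a power of two $\mu\ge\max\{2R,4\gamma\}$. For $0\le\nu<\mu$, we start a plan of length $2h_j/\mu$ at the sampling time $s_{j,\nu}=s_j+\nu h_j/\mu$.

If $h_j=h_0$, use the restriction of the curve $\Pi\Phi_{t-s_j}a_j$. Its input and deviation are zero. Property (P2) follows from (4), because $a_j\in X_1(s_j)$ and $t-s_j\le2\mu\Delta$.

If $h_j>h_0$, transport $P_j$ to time $s_{j,\nu}$. The result lies in $X_{L-4}(s_{j,\nu})$ and has $h_j$-thickness at least $6/e-1\ge1$. By (2), its thickness at scale $2h_j/\mu$ is at least $\mu/2\ge R$. The frame dimension has increased by one, and the length is at most $T/2$. The induction hypothesis therefore applies with $D-1$. It gives a plan with deviation $K$ and input bound $(D-1)M_1$.

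In both cases the center $z_{j,\nu}$ of the short plan satisfies
$$
\|z_{j,\nu}-\Phi_{s_{j,\nu}-s_j}a_j\|_{h_j}\le6e+1. \tag{11}
$$

*Step 5: Patching.* By (7), (11) and (2), the short plans, listed in order of time, satisfy the hypotheses of Lemma 4 with $b=c_4\mu^r$. Every choice above uses only the samples available when it is made. The patched curve $q$ therefore satisfies (P1) and (P2) on $[0,T]$, with input bound
$$
(D-1)M_1+\gamma(K+b).
$$

Each short plan has length at most $2T/\mu$. Combining (5), (8), (11) and (2) gives
$$
\|Jq(t)-\Phi_tz\|_T\le\frac{2\gamma}\mu(K+b)+c_5\le\frac{K+b}2+c_5.
$$
Choose $K=b+2c_5$ and $M_1=\gamma(K+b)$. Then (P3) and (P4) hold with the stated bounds. ∎

### D. Safety under Zero-Order Hold

A causal reference curve can be tracked with held inputs at the cost of a constant factor.

**Lemma 6.** Let $\bar q$ be a curve starting at time $0$ that satisfies (P1) and has input bound $M\ge1$. Suppose $\|z(0)-J\bar q(0)\|_\Delta\le M$. Then a sampled-data controller achieves
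$$
|u(t)|\le cM,\qquad\|z(t)-J\bar q(t)\|_\Delta\le cM
$$
on the domain of $\bar q$, where $c$ depends only on $r$. This remains true if an unknown disturbance of norm at most $1$ is added to the right-hand side of (1).

*Proof.* For agent $i$, let $\xi_k$ have blocks $\Delta^{j-r_i}(z-J\bar q)^{i,j}(t_k)$. Then
$$
\xi_{k+1}=(A_i\otimes I)\xi_k+(b_i\otimes I)u^i_k+w_k.
$$
Here $(A_i,b_i)$ is the zero-order-hold discretization, with unit period, of a scalar chain of $r_i$ integrators. Each block of $w_k$ has norm at most $M+1$.

This pair is controllable, so there is a row vector $\kappa_i$, depending only on $r_i$, for which $A_i+b_i\kappa_i$ is nilpotent. Set $u^i_k=(\kappa_i\otimes I)\xi_k$. Then $\xi_k$ is a sum of at most $r_i$ terms, each bounded by a constant times $M$. This bounds the inputs and the errors at the sampling times. Taylor's formula bounds the errors between them. ∎

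We can now prove the main result.

**Theorem 1.** Consider the dynamics (1) under Assumption 1. There is a constant $c_r$, depending only on $r$, such that the following hold with
$$
L=4n+1,\qquad C=c_rn.
$$

(a) If $(z_0,y_0)\in\mathcal V$, then $z_0\in\Gamma_L(y_0)$.

(b) If $z_0\in\Gamma_L(y_0)$, then for every $\Delta>0$ there is a sampled-data controller of authority $C$ such that, against every admissible trajectory from $y_0$,
$$
q(t)\in Q(y(t))+C\,\Pi B_\Delta\qquad\text{for all }t\ge0. \tag{12}
$$
That is, at each time there is a safe configuration $\hat q$ with $|q^i-\hat q^i|_i\le C\Delta^{r_i}$ for every $i$.

(c) If (12) is required only during the first $N$ sampling intervals, then $n$ may be replaced by $\min\{n,\,2+\lfloor\log_2N\rfloor\}$ in both $L$ and $C$.

*Proof.* Part (a) is contained in Lemma 1.

For (b), put $D=n$, and for $\nu\ge0$ let
$$
T_\nu=2^{\nu+1}\Delta,\qquad s_\nu=(2^\nu-1)\Delta.
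$$
The point $z_0$ is a $0$-frame in $X_L(0)$, so it has infinite thickness at every scale. Lemma 5 gives a plan on $[0,2T_\nu]$ with center $z_0$. Its restriction to $[s_\nu,s_\nu+T_\nu]$ is a plan with center $\Phi_{s_\nu}z_0$, deviation $2^rK$ and input bound $DM_1$.

Apply Lemma 4 to these restrictions with $b=0$. We obtain a curve $\bar q$ on $[0,\infty)$ that satisfies (P1) and (P2) and has input bound $DM_1+2^r\gamma K$. By (5) and (2), $\|J\bar q(0)-z_0\|_\Delta\le4^r\gamma K$.

Track $\bar q$ using Lemma 6. The input and the tracking error in $\|\cdot\|_\Delta$ are at most a constant times $D$. Since $B_{2\mu\Delta}\subseteq(2\mu)^rB_\Delta$, property (P2) gives (12).

For (c), only the indices with $2^\nu\le N$ are needed. These satisfy $\log_2(2T_\nu/\Delta)\le2+\lfloor\log_2N\rfloor$. The same proof therefore works with the smaller value of $D$. ∎

**Remark 1.** By Lemma 6, part (b) tolerates an additive input disturbance of norm at most $1$. It thus also applies to agents of the form $(q^i)^{(r_i)}=f^i(z^i)+g^i(z^i)v^i$, under two conditions. At each sample the agent must be able to realize any value in $C\,\mathcal U^i$, and its right-hand side must change by at most $1$ in norm while $v^i$ is held.

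A margin converts (12) into exact safety under a memoryless feedback law of the form used in [3].

**Corollary 1.** Suppose also that $\|H(q,y)-H(q',y)\|\le L_H|q-q'|$ in the spectral norm for all $q,q',y$. Put $\delta=L_HC\max_i\Delta^{r_i}$, and let $\Gamma^\delta_l$ be the refinements for $H-\delta I$. There are a set
$$
\mathcal C\supseteq\{(z,y):z\in\Gamma^\delta_L(y)\}
$$
and a feedback law $u_k=\kappa(z(t_k),y(t_k))$ of authority $C$ with the following property. Every closed-loop trajectory starting in $\mathcal C$ lies in $\mathcal C$ at all sampling times and satisfies $H\succeq0$ at all times.

*Proof.* Let $\mathcal C$ be the set of states from which some sampled-data controller of authority $C$ keeps $H\succeq0$. Theorem 1(b) for $H-\delta I$, together with the Lipschitz bound, gives the inclusion.

For each state in $\mathcal C$, let $\kappa$ be the first input of such a controller. This input is safe for one sampling interval. By closure under concatenation, the state at the end of the interval again belongs to $\mathcal C$. ∎

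By Lemma 1, $\mathcal C$ contains every state from which any causal controller of authority $1$ can maintain $H\succeq\delta I$.

We next identify the attacks that take the place of a single worst-case input.

**Definition 4.** An *attack tree* is a finite rooted tree with a state $y_v$ at each node $v$. Each edge $(v,v')$ carries a duration $\tau$ with $y_v\xrightarrow{\tau}y_{v'}$. A *defense from $z$* is a family of states $z_v$, equal to $z$ at the root, such that
$$
H(\Pi z_v,y_v)\succeq0\ \text{ at each node},\qquad
z_{v'}-\Phi_\tau z_v\in B_\tau\ \text{ on each edge}. \tag{13}
$$

Conditions (13) form a finite convex feasibility problem. It is a semidefinite program when $H$ is affine in $q$ and the input sets are semidefinite representable.

**Corollary 2.** A state $z$ lies in $\Gamma_l(y)$ if and only if every attack tree rooted at $y$, with depth at most $l$ and at most $n+1$ children per node, has a defense from $z$. Consequently, at every initial state at least one of the following holds:

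1. The conclusion of Theorem 1(b) holds.
2. There is a fixed list of at most $(n+1)^{4n}$ adversarial trajectories such that every causal controller of authority $1$ violates $H\succeq0$ against one of them.

*Proof.* If $z\in\Gamma_l(y)$, Definition 1 builds a defense from the root downward.

We prove the converse by induction, the case $l=0$ being immediate. For a tree $\mathcal T$, let $Z(\mathcal T)$ be the set of states from which it has a defense. This set is closed and convex. Different branches at the root are defended independently, so it suffices to use trees whose root has at most one child.

Suppose $z\notin\Gamma_{l+1}(y)$. Then for some $y\xrightarrow{\tau}y'$, the compact convex set $\Phi_\tau z+B_\tau$ misses $\Gamma_l(y')$. By induction, $\Gamma_l(y')$ is the intersection of the sets $Z(\mathcal T)$ over such trees of depth at most $l$ rooted at $y'$. By Proposition 2, some $n+1$ or fewer of these sets have no common point in $\Phi_\tau z+B_\tau$. Identify the roots of the corresponding trees and attach the result below $y$ by an edge of duration $\tau$. This tree has no defense from $z$, and its root has one child.

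If $z_0\in\Gamma_{4n+1}(y_0)$, the first alternative holds. Otherwise the tree just constructed has at most $(n+1)^{4n}$ leaves. Fix a maneuver for each edge, concatenate the maneuvers along each path, and extend each path admissibly. Under a causal controller, the state at a node depends only on the path to that node. By (3), a controller of authority $1$ that is safe on all these paths would give a defense. ∎

The matrix size can replace the team size when the positions enter linearly.

**Corollary 3.** Suppose $H(q,y)=H_0(y)+\sum_i\mathcal H^iq^i$ with fixed linear maps $\mathcal H^i:\mathbb R^{m_i}\to\mathbb S^p$. Then Theorem 1 holds with $n$ replaced by $r(r+1)p(p+1)/4$, for any number of agents.

*Proof.* For each order $\rho\le r$, merge the agents of that order into one virtual agent. Its position is $\sum_{r_i=\rho}\mathcal H^iq^i$ and its input set is $\sum_{r_i=\rho}\mathcal H^i\mathcal U^i$, considered in its linear span. The virtual state dimension is at most $\sum_{\rho\le r}\rho\,p(p+1)/2$.

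The linear map to the virtual state intertwines the flows $\Phi_\tau$ and maps each $B_\tau$ onto its virtual counterpart. By induction it maps $\Gamma_l(y)$ into the corresponding virtual refinement. Apply Theorem 1 to the virtual agents. Their inputs and position errors lift to the original agents with the same norm bounds. ∎

### E. Optimality of the Bounds

The lower bounds hold even when the adversary is a clock, $y(t)=t$. In that case, if (12) is achievable with authority $C$ for every $\Delta$, the Arzelà–Ascoli theorem gives an exactly safe trajectory with $|u|\le C$. It therefore suffices to rule out such trajectories.

**Theorem 2.** Fix $r\ge1$. There is a constant $\beta>0$, depending only on $r$, such that the following hold for every $m\ge1$. In each instance all normal agents have order $r$, the dimension is $n=rm$, the initial state is zero, and $H$ is smooth, diagonal and affine in $q$.

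(a) For every $L$ there is an instance with $0\in\Gamma_L(0)$ in which every safe trajectory has $\operatorname{ess\,sup}|u|\ge\beta n/r$. It has one normal agent, whose input set is the unit $\ell_1$ ball of $\mathbb R^m$.

(b) For every $C\ge1$ there is an instance with $0\in\Gamma_{n/r}(0)$ and no safe trajectory with $|u|\le C$. It has $m$ scalar normal agents with input sets $[-1,1]$.

*Proof.* (a) We first choose $\beta,\eta\in(0,1]$, depending only on $r$, with the following property. For every measurable $Z\subseteq[0,1]$ of measure at most $\eta$, there is a function $\psi$ on $[0,1]$ whose derivatives of orders $0,\dots,r-1$ vanish at both endpoints, with
$$
\psi(\tfrac12)=2\beta,\qquad|\psi^{(r)}|\le1,\qquad\psi^{(r)}=0\text{ on }Z.
$$
Indeed, for small $\eta$ the controllability Gramians of the scalar chain over $[0,\frac12]\setminus Z$ and $[\frac12,1]\setminus Z$ are uniformly invertible. The minimum-energy inputs that move from rest at $0$ to rest at $2\beta$, and back, are then bounded by $1$ for small $\beta$. Note that $|\psi|\le1$ and $|\psi'|\le1$.

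Let $N$ bound the number of nodes of the trees in Corollary 2 with $l=L$. Put
$$
\varepsilon_1=1,\qquad\varepsilon_{j+1}=\frac{\eta\varepsilon_j}{2N}.
$$
For $1\le j\le m$ and $\sigma\in\{0,1\}$, give $H$ the diagonal entry
$$
(-1)^\sigma q_j-\beta\varepsilon_j^r+\frac4\beta\sin^2\!\Big(\frac\pi2\Big(\frac t{\varepsilon_j}-\sigma-\frac12\Big)\Big).
$$
Call $[k\varepsilon_j,(k+1)\varepsilon_j]$ the $k$th cell of coordinate $j$.

A safe trajectory has $(-1)^kq_j\ge\beta\varepsilon_j^r$ at the midpoint of the $k$th cell. The $r$th difference of $q_j$ over $r+1$ consecutive midpoints thus has modulus at least $2^r\beta\varepsilon_j^r$. This modulus is at most $\varepsilon_j^{r-1}\int|u_j|$, where the integral is over the spanned interval of length $r\varepsilon_j$. So the lower long-run average of $|u_j|$ is at least $2^r\beta/r\ge\beta$. Summing over $j$ gives $\operatorname{ess\,sup}|u|\ge\beta m$.

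To prove $0\in\Gamma_L(0)$, it suffices by Corollary 2 and (3) to satisfy $H\succeq0$ at any $N$ given times along a trajectory with $|u|\le1$. For each coordinate $j$, select at most $N$ cells that cover those times. On a selected $k$th cell put
$$
q_j(t)=(-1)^k\varepsilon_j^r\,\psi(t/\varepsilon_j-k),
$$
and put $q_j=0$ elsewhere. The selected cells of the coordinates after $j$ have total length at most $\eta\varepsilon_j$. We may therefore choose each $\psi$ so that $u_j$ vanishes on them. At almost every time at most one input coordinate is nonzero, so $|u|\le1$.

Suppose one of the given times lies in a selected $k$th cell, at distance $x\varepsilon_j$ from its midpoint. Then $0\le x\le\frac12$. The entry with $\sigma\equiv k\pmod2$ is at least $\varepsilon_j^r(\beta-x+4x^2/\beta)\ge0$. The other entry is at least $-2+2/\beta\ge0$.

(b) Put $\varepsilon_0=1$. For $1\le j\le m$, put
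$$
b_j=\varepsilon_{j-1}^r,\qquad\varepsilon_j=\frac{b_j}{4mC},\qquad x_j=\frac{q_j}{b_j}.
$$
Let $x_0=0$, $x_{m+1}=1$ and $\eta=\varepsilon_m/2$. Define $\tau_j=\varepsilon_0+\dots+\varepsilon_j$, which is at most $2$. The diagonal entries of $H$ are
$$
x_j-x_{j+1}+(t-\tau_j)^2/\eta^2,\qquad0\le j\le m.
$$

A safe trajectory has $x_j(\tau_j)\ge x_{j+1}(\tau_j)$ for every $j$. If $|u|\le C$, then $|\dot q_j|\le2C$ on $[0,2]$, and hence
$$
x_j(\tau_{j-1})\ge x_j(\tau_j)-\frac1{2m}\qquad(1\le j\le m).
$$
Chaining these inequalities gives $0\ge x_1(\tau_0)\ge\frac12$, a contradiction.

It remains to show $0\in\Gamma_m(0)$. Let $w_j=\tau_j+\eta$ and $w_{-1}=\eta$. Let $\zeta_j$ be the state at rest with $x_i=0$ for $i\le j$ and $x_i=1$ for $i>j$. This state is safe at all times $t\ge w_j$, so it belongs to every $\Gamma_l(t)$ at those times. Also $\zeta_j\in B_\tau$ whenever $\tau\ge\varepsilon_j$.

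We claim that $0\in\Gamma_{m-j}(t)$ for $t\le w_{j-1}$, and use downward induction on $j$. For $j=m$, the claim holds because $t\le\tau_m-\eta$. Let $j<m$, and consider a move of the clock from $t\le w_{j-1}$ to $t'$.

- If $t'\le w_j$, remain at $0$, which lies in $\Gamma_{m-j-1}(t')$ by induction.
- If $t'>w_j$, then $t'-t\ge\varepsilon_j$, and we may move to $\zeta_j$.

The case $j=0$ gives $0\in\Gamma_m(0)$. ∎

**Remark 2.** The power of $\Delta$ in (12) is also optimal. Let one normal agent and one adversary be scalar chains of order $r$, with inputs in $[-1,1]$ and equal initial states. Require their positions to agree. The initial state belongs to every refinement. Yet for any held input, one of the constant adversarial inputs $\pm1$ produces an error of at least $\Delta^r/r!$ at time $\Delta$.

**Remark 3.** Convexity of $Q(y)$ cannot be dropped. Let a single integrator with $\mathcal U=[-1,1]$ start at $q=-1$. Require $|q|\ge1$ up to time $2L$ and $q\ge1$ afterwards. The initial state lies in $\Gamma_L(0)$, since the agent may wait until a maneuver lasts at least two time units and then move to $q=1$. No continuous trajectory is safe.

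## IV. Conclusion

For chains of integrators with symmetric convex input sets and concave matrix constraints on positions, safety against arbitrary adaptive adversaries is determined, up to an authority factor and a sampling margin, by a game with $4n+1$ announced maneuvers. Winning that game yields a zero-order-hold controller for all time, with authority $c_rn$ and position error $O(\Delta^{r_i})$. Losing it yields a bounded list of attacks that defeats every controller with the original authority. For fixed $r$, the number of maneuvers and the authority factor both have optimal order over this class. Open questions include the best authority factor for box or Euclidean input sets, and efficient evaluation of the refinements for structured adversaries.
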